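\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ve}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{A short proof that mixed packing and diagonal covering semidefinite programs can be approximated in parallel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jain and Yao~\cite{JY12} stated that semidefinite programs with a matrix packing constraint and a diagonal covering constraint can be approximated in parallel time $\polylog(n,m)\cdot\ve^{-4}\log(1/\ve)$, with no dependence on the width. Their argument has a known gap. We give a short and complete proof, with the better bound $O(\ve^{-3}\log^5(2mn/\ve))$. The algorithm is a single loop of multiplicative updates and uses only arithmetic operations and comparisons. Its iterations are bounded by one weighted count.
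\end{abstract}

\section{Introduction}

Parallel approximation algorithms whose running time does not depend on the {\em width} of the input go back to Luby and Nisan~\cite{LN93}, who treated positive linear programs. Young~\cite{Young01} extended their result to mixed packing and covering linear programs, and Jain and Yao~\cite{JY11} extended it to positive semidefinite programs. In a second paper, Jain and Yao~\cite{JY12} proposed the following common generalization. Matrices are compared in the L\"owner order, and we write $\cP(x)=\sum_{i=1}^m x_iP_i$ and $\cC(x)=\sum_{i=1}^m x_iC_i$.

\medskip
\noindent{\bf Q1:} The input consists of $\ve\in(0,1)$, positive semidefinite matrices $P_1,\dots,P_m,P$ and non-negative diagonal matrices $C_1,\dots,C_m,C$, all of order $n$. Either output $x\ge0$ with
$$\cP(x)\le(1+\ve)P\quad\text{and}\quad\cC(x)\ge C,$$
or correctly report that no $y\ge0$ satisfies $\cP(y)\le P$ and $\cC(y)\ge C$.

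\medskip
\noindent There are two associated optimization tasks.

\medskip
\noindent{\bf Q2:} Maximize $\gamma$ subject to $\cP(x)\le P$, $\ \cC(x)\ge\gamma C$ and $x\ge0$.

\medskip
\noindent{\bf Q3:} For scalars $c_i\ge0$, maximize $\sum_i c_ix_i$ subject to $\cP(x)\le P$ and $x\ge0$.

\medskip
The main claim of~\cite{JY12} is that {\bf Q1} can be solved, and {\bf Q2} and {\bf Q3} approximated within a factor $1-\ve$, in parallel time $\polylog(n,m)\cdot\ve^{-4}\log(1/\ve)$. We prove the following, counting each arithmetic operation or comparison as one step.

\begin{theorem}\label{thm:main}
{\bf Q1} can be solved deterministically in parallel time $O(\ve^{-3}\log^5(2mn/\ve))$ with $\mathrm{poly}(m,n)$ processors.
\end{theorem}

Corollary~\ref{cor:opt} gives the same time for {\bf Q2} and {\bf Q3}. Since $\log^5(2/\ve)=O(1/\ve)$, the whole claim follows.

The analysis in~\cite{JY12} follows Young's. It divides the run into phases and argues that some variable grows in every iteration of a phase. For this it takes $\tr(e^{\cP(x)}P_i)$ to be increasing in $x$, which can fail when the matrices do not commute. The gap, in Lemma~8 of~\cite{JY12}, is recorded by Allen-Zhu, Lee and Orecchia~\cite{ALO16}. They, and Peng, Tangwongsan and Zhang~\cite{PTZ16}, gave correct algorithms for {\bf Q3}. Jambulapati, Lee, Li, Padmanabhan and Tian~\cite{JLLPT20} later announced an algorithm for a class containing {\bf Q1}, but a note in their arXiv version reports that the iteration bound has an error of the same kind. We know of no earlier complete proof for {\bf Q1}.

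Two changes make our proof short. First, we count the growth of all the variables together, weighting each one by its contribution to the covering side of a fixed feasible solution. The weights decrease because the $C_i$ are diagonal, and no monotonicity is needed on the packing side. This replaces the phases of~\cite{JY12} and their threshold. Second, we use shifted matrix powers in place of exponentials. Multiplying each variable by at most $1+1/q$ changes the trace of a $(\pm q)$-th power by a bounded factor, however large the matrix is. So one inequality handles both packing and covering, the algorithm neither removes satisfied covering constraints nor searches for a step length, and every quantity is computed exactly.

Several ingredients come from earlier work. The comparison of a soft maximum with a soft minimum is Young's~\cite{Young01}. The step rule is the one with which Mahoney, Rao, Wang and Zhang~\cite{MRWZ16} obtained $\widetilde O(\ve^{-3})$ iterations for mixed linear programs. Bounding the sum of the steps of a variable by its total growth appears in~\cite{Young01,MRWZ16,PTZ16}. An inequality of Lieb--Thirring type was brought to this subject in~\cite{ALO16}. Kadison's inequality was used for the second-order term in~\cite{JLLPT20}, which also avoids removing constraints, by a separate analysis of small and large eigenspaces. Schatten norm potentials were used for pure packing by Jambulapati, Li and Tian~\cite{JLT20}.

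\section{Algorithm and analysis}

We may assume that $P$ and $C$ are identity matrices, that every $P_i$ is non-zero, and that the $C_i$ have a common order between $1$ and $n$. The routine reduction to this case is in the appendix. The algorithm appears in Figure~\ref{fig:alg}. As $1+u\ge2^u$ for $u\in[0,1]$, its parameters $\eta$ and $q$ satisfy
\begin{equation}\label{eq:q}
(1+\eta)^q\ \ge\ 2^{\eta q}\ \ge\ 2mn^2/\eta,\qquad\text{and in particular}\qquad n^{2/q}\le1+\eta .
\end{equation}

\begin{figure}[!ht]
\noindent\hrulefill

{\small
\noindent{\bf Input:} non-zero positive semidefinite $P_1,\dots,P_m$, non-negative diagonal $C_1,\dots,C_m$, and $\ve\in(0,1)$.

\smallskip
\noindent{\bf Output:} $x^*\ge0$ with $\cP(x^*)\le(1+\ve)I$ and $\cC(x^*)\ge I$, or $\mathsf{infeasible}$.

\begin{enumerate}
\item Let $\eta=\ve/8$, $\ q=\lceil1/\eta\rceil\cdot\lceil\log_2(2mn^2/\eta)\rceil$, $\ T=16q^3$, and $x_i=\eta/(m\tr P_i)$ for all $i$.
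\item For $t=0,1,\dots,T$:
\begin{enumerate}
\item Let $\lambda$ be the least diagonal entry of $\cC(x)$. If $\cP(x)\le(1+\ve)\lambda I$, return $x^*=x/\lambda$.
\item With $A=(1+2\eta)I+\cP(x)$ and $B=I+\cC(x)$, compute for all $i$
$$a_i=\frac{\tr(A^{q-1}P_i)}{\tr A^q},\qquad
b_i=\frac{\tr(B^{-q-1}C_i)}{\tr B^{-q}},\qquad
s_i=\begin{cases}(b_i-a_i)/(2b_i)&\text{if }b_i>a_i,\\ 0&\text{otherwise.}\end{cases}$$
\item Multiply each $x_i$ by $1+s_i/q$.
\end{enumerate}
\item Return $\mathsf{infeasible}$.
\end{enumerate}
}
\noindent\hrulefill
\caption{The algorithm}\label{fig:alg}
\end{figure}

\subsection*{Idea of the algorithm}

The number $a_i\ge0$ is the marginal cost of $x_i$ for packing, and $b_i\ge0$ is its marginal benefit for covering. We raise the variables whose benefit exceeds their cost, with steps $s_i\in[0,1/2]$. A potential function shows that $\cP(x)$ stays bounded until the algorithm stops, so each variable has a limited total of steps to spend.

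If a feasible $y$ exists, then in every iteration the average step, under weights proportional to $y_ib_i$, is at least $\eta/4$. Without the denominator of $b_i$, these weights only decrease. The limited totals can therefore sustain such an average only if the sum of the weights halves at regular intervals. It cannot halve $2q$ times before the algorithm stops.

\subsection*{Correctness analysis}

If the test in step 2(a) succeeds, then $\lambda>0$ because $\cP(x)\ne0$, and $x/\lambda$ is a valid output. So we only have to show that on a feasible instance the test succeeds in some iteration. Here we analyze a single iteration.

\begin{definition}
With $A$ and $B$ as in step 2(b), the potential of $x$ is
$$\Phi(x)=\left(\tr A^q\cdot\tr B^{-q}\right)^{1/q}.$$
It is at least the largest eigenvalue of $A$ divided by the smallest eigenvalue of $B$.
\end{definition}

The next lemma, proved in the appendix, is a second-order estimate for both traces.

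\begin{lemma}\label{lem:smooth}
Let $M$ be positive definite, and let $M_1,\dots,M_m\ge0$ satisfy $\sum_iM_i\le M$. Let $q\ge1$ be an integer, let $s_i\in[0,1]$, and put $M'=M+\frac1q\sum_is_iM_i$. For either choice of sign,
$$\tr (M')^{\pm q}\ \le\ \tr M^{\pm q}+\sum_i(s_i^2\pm s_i)\tr(M^{\pm q-1}M_i).$$
\end{lemma}

\begin{lemma}\label{lem:potential}
Whenever the test in step 2(a) fails, we have $\lambda<1$, $\ \cP(x)\le2I$ and $\Phi(x)\ge1+2\eta$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:smooth} to $A$ with $M_i=x_iP_i$ and the plus sign, and to $B$ with $M_i=x_iC_i$ and the minus sign. Since $1+u\le e^u$, step 2(c) multiplies $\Phi^q$ by at most
$$\exp\Big(\sum_ix_is_i\big[s_i(a_i+b_i)-(b_i-a_i)\big]\Big).$$
If $s_i>0$, then $s_i(a_i+b_i)\le2s_ib_i=b_i-a_i$. Hence $\Phi$ never increases. Initially $A\le(1+3\eta)I$ and $B\ge I$, so by~\eqref{eq:q} we always have $\Phi\le n^{2/q}(1+3\eta)\le1+5\eta$.

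Let $\mu=\norm{\cP(x)}$. A failed test means that $\mu>(1+8\eta)\lambda$, and so
$$1+2\eta\ \le\ \frac{1+2\eta+\mu}{1+\lambda}\ \le\ \Phi(x)\ \le\ 1+5\eta .$$
This also gives $(1+8\eta)\lambda<\mu\le3\eta+(1+5\eta)\lambda$. Therefore $\lambda<1$ and $\mu<1+8\eta<2$.
\end{proof}

\begin{lemma}\label{lem:progress}
Let $y\ge0$ satisfy $\cP(y)\le I$ and $\cC(y)\ge I$. Whenever the test in step 2(a) fails,
$$\sum_iy_ib_is_i\ \ge\ \frac\eta4\sum_iy_ib_i .$$
\end{lemma}

\begin{proof}
By the feasibility of $y$, and then H\"older's inequality for the eigenvalues,
$$\sum_iy_ia_i\le\frac{\tr A^{q-1}}{\tr A^q}\le\Big(\frac n{\tr A^q}\Big)^{1/q},
\qquad
\sum_iy_ib_i\ge\frac{\tr B^{-q-1}}{\tr B^{-q}}\ge\Big(\frac{\tr B^{-q}}n\Big)^{1/q}.$$
Dividing, and using~\eqref{eq:q} and Lemma~\ref{lem:potential}, we get
$$\frac{\sum_iy_ia_i}{\sum_iy_ib_i}\le\frac{n^{2/q}}{\Phi(x)}\le\frac{1+\eta}{1+2\eta}\le1-\frac\eta2 .$$
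The lemma follows because $b_is_i\ge(b_i-a_i)/2$ for every $i$.
\end{proof}

\subsection*{Running time analysis}

\begin{lemma}\label{lem:count}
On a feasible instance, the test in step 2(a) succeeds for some $t\le T$.
\end{lemma}

\begin{proof}
Let $y$ be feasible and suppose that every test fails. Write $x(t)$, $B(t)$ and $s(t)$ for the values at step 2(b) of iteration $t$, and define
$$w_i(t)=y_i\tr\big(B(t)^{-q-1}C_i\big),\qquad W(t)=\sum_iw_i(t)=\tr\big(B(t)^{-q-1}\cC(y)\big).$$
The matrix $B(t)$ is diagonal and its entries never decrease, so each $w_i(t)$ is non-increasing in $t$. This is the only point at which the analysis needs the $C_i$ to be diagonal.

By Lemma~\ref{lem:potential}, $x_i(T)\tr P_i\le2n$. Using $2^u\le1+u$ on $[0,1]$ and~\eqref{eq:q}, we find
$$2^{\sum_{t<T}s_i(t)/q}\le\frac{x_i(T)}{x_i(0)}\le\frac{2mn}\eta\le2^{\eta q},
\qquad\text{so}\qquad\sum_{t<T}s_i(t)\le\eta q^2\quad\text{for every }i .$$
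The $w_i$ are proportional to the $y_ib_i$, so Lemma~\ref{lem:progress} says that $\sum_iw_i(t)s_i(t)\ge\frac\eta4W(t)$. Sum this over $L=8q^2$ consecutive iterations. For $t+L\le T$, the monotonicity of the weights gives
$$2\eta q^2\,W(t+L)\ \le\ \sum_{r=t}^{t+L-1}\sum_iw_i(r)s_i(r)\ \le\ \sum_iw_i(t)\sum_{r<T}s_i(r)\ \le\ \eta q^2\,W(t).$$
Thus $W(t+L)\le W(t)/2$. As $T=2qL$, we obtain $W(T)\le2^{-2q}W(0)$.

Now $y_i\tr P_i\le n$ gives $y\le\frac{mn}\eta x(0)$, hence $\cC(y)\le\frac{mn}\eta B(0)$ and
$$W(0)\le\frac{mn}\eta\tr B(0)^{-q}\le\frac{mn^2}\eta\le2^{q-1}.$$
So $W(T)\le2^{-q-1}$. But by Lemma~\ref{lem:potential} some diagonal entry of $B(T)$ is less than $2$, and therefore $W(T)\ge\tr B(T)^{-q-1}>2^{-q-1}$. This is a contradiction.
\end{proof}

For the cost of an iteration we use a classical result.

\begin{fact}[Csanky~\cite{Csanky76}]\label{fact:csanky}
The characteristic polynomial of a real or complex matrix of order $n$, and its inverse when it exists, can be computed in $O(\log^2(2n))$ parallel arithmetic steps with $\mathrm{poly}(n)$ processors.
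\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Any returned vector is valid, and by Lemma~\ref{lem:count} the answer $\mathsf{infeasible}$ is given only on infeasible instances. There are $T+1=O(\ve^{-3}\log^3(2mn/\ve))$ iterations at most. A Hermitian matrix $H$ is positive semidefinite exactly when the polynomial $\det(zI+H)$ has no negative coefficient, so Fact~\ref{fact:csanky} implements the test in step 2(a). The powers in step 2(b) take $O(\log q)$ matrix products by repeated squaring. Each iteration therefore takes parallel time $O(\log^2(2mn/\ve))$. The same bound covers step~1 and the reduction in the appendix.
\end{proof}

\begin{cor}\label{cor:opt}
{\bf Q2} and {\bf Q3} can be approximated within a factor $1-\ve$, or found to be unbounded, in parallel time $O(\ve^{-3}\log^5(2mn/\ve))$ with $\mathrm{poly}(m,n,1/\ve)$ processors.
\end{cor}

\begin{proof}
{\bf Q3} is the case $C_i=c_iI$, $C=I$ of {\bf Q2}. For {\bf Q2}, apply the reduction in the appendix, and let $\gamma^*$ be the optimum. Put $v_i=1/(m\tr P_i)$ and let $\gamma_0$ be the least diagonal entry of $\cC(v)$. We have $\cP(v)\le I$, and every $y\ge0$ with $\cP(y)\le I$ satisfies $y\le mn\,v$. Hence $\gamma_0\le\gamma^*\le mn\gamma_0$, and we may assume that $\gamma_0>0$.

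For all $\gamma=\gamma_0(1+\ve/2)^j\le mn\gamma_0$, $j=0,1,\dots$, solve {\bf Q1} in parallel with $C=\gamma I$ and error $\ve/2$. The largest $\gamma$ for which a vector $x$ is returned is at least $\gamma^*/(1+\ve/2)$. Then $x/(1+\ve/2)$ satisfies the packing constraint and has value at least $\gamma^*/(1+\ve/2)^2\ge(1-\ve)\gamma^*$.
\end{proof}

\appendix
\section{Deferred proofs}

The following inequality plays the part that the Golden--Thompson inequality has in~\cite{JY12}.

\begin{fact}[Lieb and Thirring~\cite{LT76}]\label{fact:lt}
For positive semidefinite $X,Y$ and an integer $q\ge1$,
$$\tr\big(X^{1/2}YX^{1/2}\big)^q\le\tr(X^qY^q).$$
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $E_i=M^{-1/2}M_iM^{-1/2}$ and $E=\sum_is_iE_i$, so that $0\le E\le\sum_iE_i\le I$. We have $E^2\le\sum_is_i^2E_i$ (a case of Kadison's inequality), because
$$0\le\sum_i(s_iI-E)E_i(s_iI-E)=\sum_is_i^2E_i-2E^2+E\Big(\sum_iE_i\Big)E\le\sum_is_i^2E_i-E^2 .$$
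For $u\in[0,1]$, the bounds $1+u\le(1+u/q)^q\le e^u$ give $(1+u/q)^{\pm q}\le1\pm u+u^2$. Hence
$$(I+E/q)^{\pm q}\le I\pm E+E^2\le I+\sum_i(s_i^2\pm s_i)E_i .$$
Since $(M')^{\pm1}=M^{\pm1/2}(I+E/q)^{\pm1}M^{\pm1/2}$, Fact~\ref{fact:lt} yields
$$\tr(M')^{\pm q}\le\tr\big(M^{\pm q}(I+E/q)^{\pm q}\big)\le\tr M^{\pm q}+\sum_i(s_i^2\pm s_i)\tr(M^{\pm q}E_i).$$
Finally, $\tr(M^{\pm q}E_i)=\tr(M^{\pm q-1}M_i)$.
\end{proof}

\begin{proof}[Reduction to identity matrices]
Let $\Pi$ be the orthogonal projection onto the kernel of $P$. If $\det(zI-P)=z^kh(z)$ with $h(0)\ne0$, then $\Pi=h(P)/h(0)$. The packing constraint forces $x_i=0$ whenever $\tr(\Pi P_i)>0$, so delete those variables. The other $P_i$ vanish on the kernel of $P$. We may therefore replace $P$ by the positive definite matrix $Q=P+\Pi$, and then replace $P_i$ by $Q^{-1/2}P_iQ^{-1/2}$ and $Q$ by $I$.

No square root has to be computed. The algorithm uses the new $P_i$ only through traces and determinants of polynomials in them, and these are unchanged by a simultaneous similarity. So it can be run on the matrices $Q^{-1}P_i$.

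View the covering constraint as one scalar constraint for each diagonal position $k$. Delete those with $C_{kk}=0$ and divide the others by $C_{kk}$. If $P_i=0$, delete the variable $i$ and all constraints $k$ with $(C_i)_{kk}>0$. These can be met afterwards, at no packing cost, by setting $x_i$ to the largest of the corresponding values $1/(C_i)_{kk}$ (times $\gamma$ in {\bf Q2}), or to $0$ if there are none.

If no covering constraint remains, then {\bf Q1} is solved and {\bf Q2} is unbounded. If constraints remain but no variables do, then {\bf Q1} is infeasible and {\bf Q2} has value $0$. Otherwise the instance has the required form. By Fact~\ref{fact:csanky}, the reduction takes parallel time $O(\log^2(2mn))$.
\end{proof}

\end{document}
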